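# APPROXIMATELY ANTI-BLOCKING PAIRS OF BOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

## PREFACE

In certain classical combinatorial problems, the existence of integer solutions on the packing side forces their existence on the covering side. In most other problems the packing program is at best nearly integral. This paper shows that, for set systems of bounded Vapnik–Chervonenkis dimension, much of the implication survives the approximation.

## SUMMARY

Fulkerson proved that if the anti-blocker of a (0,1)-matrix A is again a (0,1)-matrix, then the covering programs of A with integer demands have integer optimal solutions. An approximate form of this theorem is established for matrices of bounded Vapnik–Chervonenkis dimension.

Suppose that, on each set of columns of such a matrix, the fractional packing number is at most a fixed multiple of the integer packing number. Then a fractional cover of the columns of value f can be replaced by an integer cover of size at most f(log log f)^{1+o(1)}. The bound previously available under these assumptions was O(f log f). For general integer demands the exponent is 2+o(1). No integrality assumption is made on matrices obtained by deleting rows, and neither of the two hypotheses can be omitted.

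An approximate form of the perfect graph theorem follows for graphs with no large induced matching and no large induced clique with a pendant matching. Whether the factors log log f can be removed is left open.

## 1. INTRODUCTION

Throughout, A is a (0,1)-matrix without zero columns, and a row is identified with the set of columns in which it has a 1. For a nonnegative integer vector w, consider the covering program

$$yA\ge w,\qquad y\ge 0,\qquad \min\ 1\cdot y. \tag{1.1}$$

Write f(w) for its value, and τ(w) for its value when y must be integral. If w is the incidence vector of a set U of columns, write f(U) and τ(U). By duality, f(w) is the maximum of w·x over

$$\mathcal B=\{x\ge 0 \mid Ax\le 1\}. \tag{1.2}$$

A *packing* is a set of columns meeting each row at most once. Let ν(U) be the size of a largest packing in U, so that ν(U) ≤ f(U) ≤ τ(U).

Let B be the incidence matrix of all packings. Theorem 4.1 of Fulkerson [5] says that if A and B are an anti-blocking pair, that is, if 𝓑 is the convex hull of the rows of B, then τ(w) = f(w) for every w. Lovász [13] showed that it is enough to assume f(U) = ν(U) for all U. We ask what remains when this assumption is weakened to

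$$f(U)\le \beta\,\nu(U)\quad\text{for every set } U \text{ of columns}, \tag{1.3}$$

where β ≥ 1 is a constant. Condition (1.3) holds if 𝓑 lies in β times the convex hull of the rows of B. For graphs, the least β with this stronger property is the imperfection ratio of Gerke and McDiarmid [6].

Without a further assumption nothing remains: τ/f can be arbitrarily large while β is arbitrarily near 1 (Sec. 5). Call k columns *shattered* if the rows exhibit all 2^k patterns on them. Say that A has *dimension at most d*, where d ≥ 1, if neither A nor its transpose has d+1 shattered columns.

For such matrices the ε-net theorem [8] gives τ = O(df log 2f); see [2, 4]. This is best possible in general [11]. Combining it with (1.3) is a standard way to bound τ in terms of ν, used for example in [9]. To our knowledge no better bound was known under these two hypotheses.

Better bounds are known under other sparsity conditions [1, 3, 16]. They provide small nets for every weighting of the rows, and therefore apply equally after rows are deleted. No argument of that kind can work here, because (1.3) is not preserved by deleting rows. Indeed, any matrix satisfies (1.3) once a row of 1's is adjoined.

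Our main result (Theorem 4.1) is that, if (1.3) holds and A has dimension at most d, then for fixed β and d

$$\tau(U)\le f(U)\,\bigl(\log\log f(U)\bigr)^{1+o(1)}\quad\text{as } f(U)\to\infty. \tag{1.4}$$

Theorem 4.2 gives the same bound for general w, with exponent 2+o(1). Theorem 5.1 obtains a fixed power of log log from an assumption weaker than (1.3), an approximate max-max inequality for sets.

Fulkerson's proof uses a row that is tight for all optimal dual solutions, and its progress depends on exact integrality. We use instead a structural consequence of our hypotheses (Theorem 3.1). Every fractional packing can be replaced by another, of comparable size, in which each column conflicts with far less weight. Sec. 2 prepares this result, Sec. 3 proves it, and Sec. 4 converts it into a rounding procedure.

We do not obtain a bound on τ/f depending only on β and d, and we know of no example excluding one.

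## 2. SAMPLING

For a vector x on the columns, put x(U) = Σ_{v∈U} x_v and |x| = 1·x. Two columns *conflict* if some row contains both. Let N(v) be the set of columns that conflict with v, including v itself. The *degree* of x is the maximum of x(N(v)) over columns v with x_v > 0. It is at most |x|.

For a vector y on the rows, put |y| = 1·y. Let y(v) be the total weight of the rows containing v, and y(u,v) the total weight of those containing both u and v. Logarithms are natural.

We use two known facts about matrices of dimension at most d.

**(S1)** [17, 18]. The rows have at most (k+1)^d distinct intersections with any set of k columns.

**(S2)** [12, 7]. There is an absolute constant c₀ ≥ 2 with the following property. Let 0 < ε, γ ≤ 1/2, and draw

$$r\ge c_0\,\varepsilon^{-1}\bigl(d\log(1/\varepsilon)+\log(1/\gamma)\bigr)$$

rows independently from a probability vector π. With probability at least 1−γ, every column v with π(v) ≥ ε lies in at least rπ(v)/2 of the draws.

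The next lemma samples a fractional packing at a rate that depends on its degree rather than its size.

**LEMMA 2.1.** *Let A have dimension at most d, and let x ∈ 𝓑 have degree at most Δ, where Δ ≥ 2. Put*

$$L=2d\log(2d\Delta), \tag{2.1}$$

*and suppose L|x| ≥ 16. Let R have independent Poisson components with means Lx_v. Form R° from R by setting to zero the component of every column lying in a row a with R(a) > 21L. Then R°/(21L) ∈ 𝓑, and |R°| ≥ L|x|/4 with probability at least 1/2.*

*Proof.* The first assertion follows from the construction. For the second we apply the double sampling argument of [18] to one neighborhood at a time.

Fix v with x_v > 0. Let E be the event that some row a containing v has R(a) ≥ 20L. Let R′ be an independent copy of R, and let E′ be the event that some row a containing v has both R(a) ≥ 20L and R′(a) ≤ 2L. Since R′(a) has mean at most L, Markov's inequality gives Pr(E) ≤ 2Pr(E′).

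Regard R+R′ as a collection of tokens placed on the columns. Given the tokens, each belongs to R or R′ independently, with probability 1/2. The number of tokens in N(v) has mean at most 2LΔ, so it exceeds 200LΔ with probability at most 0.01.

Every row through v is contained in N(v). If such a row holds k ≥ 20L tokens, Hoeffding's inequality shows that at most 2L of them belong to R′ with probability at most exp(−2(0.4)²k) ≤ exp(−6L). By (S1),

$$\Pr(E')\le 0.01+(200L\Delta+1)^d\exp(-6L).$$

Put r = 2dΔ ≥ 4. Then 200LΔ+1 = 200r log r + 1 ≤ r⁶ and exp(−6L) = r^{−12d}. Hence Pr(E′) ≤ 0.02 and Pr(E) ≤ 0.04.

For any nonnegative function φ, the Poisson distribution satisfies

$$\mathbb E[R_v\,\varphi(R)]=Lx_v\,\mathbb E[\varphi(R+1_v)],$$

where 1_v is the unit vector at v. If column v is erased from R+1_v, then E holds for R, since L ≥ 1. Consequently |R|−|R°| has mean at most 0.04L|x|, and exceeds L|x|/4 with probability at most 0.16. By Chebyshev's inequality, |R| < L|x|/2 with probability at most 4/(L|x|) ≤ 0.25. The lemma follows. ∎

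## 3. REDUCTION OF THE DEGREE

By Lemma 2.1 and (1.3), a sparse random set of columns is likely to contain a large integer packing. We show that this can happen only if x has a large part with few conflicts. The device of locating an independent set by means of a small subset of it is due to Kleitman and Winston [10]. We combine it with linear programming duality, so that the part obtained again belongs to 𝓑.

**THEOREM 3.1.** *Let A have dimension at most d and satisfy (1.3). Let x ∈ 𝓑 have degree at most Δ, where Δ ≥ 2, and define L by (2.1). Then there is a z ∈ 𝓑 of degree at most 20000(βL)² such that*

$$z\le Lx,\qquad |z|\ge \frac{|x|}{840\beta}. \tag{3.1}$$

*Proof.* Put μ = |x| and δ = 20000β²L. If μ ≤ δ, take z = x. Assume μ > δ, and set

$$h=\frac{\mu}{84\beta},\qquad t=\frac{\mu}{\delta}.$$

Then h > 2, t ≤ h/10, and Lμ ≥ 16.

Take R as in Lemma 2.1. With probability at least 1/2, its support carries a member of 𝓑 of size at least μ/84. Thus (1.3) gives

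$$\Pr\bigl(\operatorname{supp}R\text{ contains a packing of size at least }h\bigr)\ge \tfrac12. \tag{3.2}$$

For a set T of columns, let W(T) consist of the columns that conflict with no member of T, and put

$$C(T)=\{v\in W(T)\mid x(N(v)\cap W(T))\le\delta\}.$$

The sets T and C(T) are disjoint.

Every packing M has a subset T such that

$$|T|\le t,\qquad M\setminus T\subseteq C(T). \tag{3.3}$$

To see this, begin with T empty. As long as some v ∈ M∖T lies outside C(T), add it to T. Since M is a packing, v lies in W(T), so its addition lowers x(W(T)) by more than δ. There can be at most μ/δ additions.

Any z ≤ Lx supported on C(T) has degree at most Lδ = 20000(βL)². It therefore suffices to find a T for which

$$\max\{|z| \mid z\in\mathcal B,\ z\le Lx,\ \operatorname{supp}z\subseteq C(T)\}\ge h/10. \tag{3.4}$$

Suppose there is none. For each T, duality supplies a vector y^T ≥ 0 on the rows and numbers g_v^T ∈ [0,1], for v ∈ C(T), such that

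$$y^T(v)+g^T_v\ge1\quad (v\in C(T)),\qquad |y^T|+L\sum_{v\in C(T)}x_vg^T_v<h/10. \tag{3.5}$$

Fix these before R is drawn.

Suppose supp R contains a packing M with |M| ≥ h, and choose T as in (3.3). Each row meets M at most once. Summing the first inequality of (3.5) over M∖T therefore gives

$$h-t\le |y^T|+\sum_{v\in C(T)}g^T_vR_v.$$

Hence

$$T\subseteq\operatorname{supp}R\qquad\text{and}\qquad \sum_{v\in C(T)}g^T_vR_v\ge0.8h. \tag{3.6}$$

For fixed T these two events are independent, because T and C(T) are disjoint. The first has probability at most ∏_{v∈T} Lx_v. Since e^g−1 ≤ 2g on [0,1], (3.5) gives

$$\mathbb E\exp\Bigl(\sum_{v\in C(T)} g^T_vR_v\Bigr)\le \exp\Bigl(2L\sum_{v\in C(T)}x_vg^T_v\Bigr)\le\exp(0.2h).$$

The second event thus has probability at most exp(−0.6h).

Moreover,

$$\sum_{|T|\le t}\ \prod_{v\in T}Lx_v\ \le\ \sum_{j\le t}\frac{(L\delta t)^j}{j!}\ \le\ (eL\delta)^t\ \le\ \exp(0.1h),$$

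where the last step uses log(eLδ) ≤ 13βL. So the probability that (3.6) holds for some T with |T| ≤ t is at most exp(−h/2) < 1/2. This contradicts (3.2). ∎

The theorem can be iterated. For F ≥ 1, define

$$\lambda_0(F)=F,\qquad \lambda_{j+1}(F)=\max\{1,\log\lambda_j(F)\},\qquad q=10^5(\beta d)^2. \tag{3.7}$$

**THEOREM 3.2.** *Let A have dimension at most d and satisfy (1.3). Let x ∈ 𝓑 with |x| ≤ F, where F ≥ 1, and write λ_j = λ_j(F). For each integer k ≥ 1 there is a z ∈ 𝓑 of degree at most (qλ_k)² such that*

$$z\le(q\lambda_1)^k\,x,\qquad |z|\ge\frac{|x|}{(840\beta)^k}.$$

*Proof.* Put Δ_j = (qλ_j)² and L_j = 2d log(2dΔ_j). We have 2d ≤ q and log q ≤ 12βd. Hence

$$\beta L_j\le 2\beta d\,(3\log q+2\log\lambda_j)\le120(\beta d)^2\lambda_{j+1}\le q\lambda_{j+1}/800.$$

It follows that L_j ≤ qλ₁ and 20000(βL_j)² ≤ Δ_{j+1}. The degree of x is at most Δ₀, so k applications of Theorem 3.1 give z. ∎

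## 4. INTEGER COVERINGS

For F ≥ 1, let

$$\Gamma(F)=(\beta d)^6\,\lambda_2(F)\,\min_{k\ge1}\,(2000\beta)^k\lambda_k(F)^2. \tag{4.1}$$

This function is nondecreasing. For fixed β and d, the choice k = 3 already gives

$$\Gamma(F)=O\bigl(\log\log F\,(\log\log\log F)^2\bigr).$$

**THEOREM 4.1.** *There is an absolute constant c with the following property. If A has dimension at most d and satisfies (1.3), then every nonempty set U of columns satisfies*

$$\tau(U)\le c\,\Gamma(f(U))\,f(U).$$

*Proof.* Put F = f(U), fix k ≥ 1, and write λ_j = λ_j(F). Define

$$\sigma=\frac1{4\beta(840\beta)^k},\qquad \Lambda=(q\lambda_1)^k,\qquad \Delta=(q\lambda_k)^2,\qquad \kappa=\frac{\sigma}{4\Delta},\qquad Q=\Bigl\lceil\frac{16\Lambda}{\sigma}\Bigr\rceil.$$

We choose rows in rounds. Let V ⊆ U be the nonempty set of columns still uncovered at the start of a round. Put f = f(V), and let y be an optimal fractional cover of V. Set V₀ = {v ∈ V | y(v) ≤ 4}. The vector y/4 covers the other columns of V, so

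$$f(V\setminus V_0)\le f/4. \tag{4.2}$$

Call u, v ∈ V₀ *close* if y(u,v) ≥ κ. Each column is close to itself. Families of sets with small pairwise overlaps were used to construct nets by Pyrga and Ray [16]. In the following lemma, Theorem 3.2 takes the place of their sparsity hypothesis.

**LEMMA.** *There is a set P ⊆ V₀ with |P| ≤ Qf such that the set V₁ of columns of V₀ close to no member of P satisfies f(V₁) ≤ f/4.*

Suppose not. Every packing in V has at most f members. Using (1.3), we can therefore choose successively packings M₁, …, M_Q in V₀, each of size at least f/(4β), such that no member of one is close to a member of an earlier one. In particular they are disjoint.

Let x be the average of their incidence vectors. Then x ∈ 𝓑 and f/(4β) ≤ |x| ≤ F. Theorem 3.2 gives a vector z ∈ 𝓑, supported on the union of the M_i and of degree at most Δ, with

$$z_v\le\Lambda/Q\quad\text{for all }v,\qquad |z|\ge\sigma f.$$

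Consider

$$S=\sum_a y_a\,z(a)^2=\sum_{u,v}z_uz_v\,y(u,v). \tag{4.3}$$

Since |y| = f and y(v) ≥ 1 on V, the Cauchy–Schwarz inequality gives

$$S\ge\frac1f\Bigl(\sum_v z_v\,y(v)\Bigr)^2\ge\frac{|z|^2}{f}\ge\sigma|z|.$$

On the other hand, the terms of (4.3) with u = v total at most 4(Λ/Q)|z| ≤ σ|z|/4. Distinct members of one packing contribute nothing. For members of different packings, y(u,v) is less than κ, and is zero unless they conflict. These terms total at most κΔ|z| = σ|z|/4. Thus S ≤ σ|z|/2, a contradiction, and the lemma holds.

We now sample heavily enough that few members of P need further attention, an idea used for rectangles in [1]. Put

$$\varepsilon=\frac\kappa4,\qquad \gamma=\frac{\kappa}{32Q},\qquad s=2c_0\varepsilon^{-1}\bigl(d\log(1/\varepsilon)+\log(1/\gamma)\bigr).$$

Select each row a independently, a Poisson number of times with mean sy_a. The expected number of selections is sf.

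Fix p ∈ P. The number of selections containing p is Poisson with mean sy(p) ≥ s. It is less than s/2 with probability at most exp(−s/8) ≤ γ. Given their number, these selections are independent draws from the rows through p, with probabilities y_a/y(p). Under this distribution every column close to p has probability at least κ/4 = ε.

Say that p *fails* if some column close to p remains uncovered. By (S2), this happens with probability at most 2γ.

The columns close to p have a fractional cover of value at most 4/κ, namely y/κ restricted to the rows through p. Let V′ be the set left uncovered by the round. By (4.2), the lemma, and the subadditivity of f,

$$\mathbb E\,f(V')\le\frac f4+\frac f4+Qf\cdot2\gamma\cdot\frac4\kappa=\frac34 f. \tag{4.4}$$

Repeat with V′, solving the covering program afresh. A nonempty set has fractional value at least 1, so (4.4) shows that the process ends with probability 1. The expected total number of rows selected is at most sFΣ_{i≥0}(3/4)^i. Hence τ(U) ≤ 4sF.

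It remains to estimate s. We have

$$1/\kappa=16\beta(840\beta)^kq^2\lambda_k^2,\qquad Q\le 68\beta\,(840\beta q\lambda_1)^k.$$

Using 840β ≤ q, log q ≤ 12βd, and log λ_k ≤ log λ₁ ≤ λ₂, we obtain

$$\log(1/\varepsilon)\le\log(1/\gamma)=O(k\beta d\lambda_2).$$

Therefore

$$s=O\bigl(k(840\beta)^k(\beta d)^6\lambda_k^2\lambda_2\bigr),$$

with an absolute implied constant. Since k·840^k ≤ 2000^k, minimizing over k completes the proof. ∎

The packings M_i and the set P appear only in the analysis. The procedure itself consists of solving (1.1), sampling from the solution, and deleting the covered columns. Later rounds may use rows to which the first solution gave weight zero.

**THEOREM 4.2.** *There is an absolute constant c′ with the following property. If A has dimension at most d and satisfies (1.3), and w is a nonzero nonnegative integer vector, then, with f = f(w),*

$$\tau(w)\le c'\,\bigl(\log 2d+\lambda_2(f)\bigr)\,\Gamma(f)\,f.$$

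*Proof.* Let y solve (1.1), and put D = c₀d log 2f. Every component of w is at most f.

If some component is at least 2D, then D/f ≤ 1/2. In this case apply (S2) with π = y/f, ε = D/f, γ = 1/2, and r = ⌈2f⌉. It gives r rows, repetitions allowed, that cover each column v with w_v ≥ 2D at least y(v) ≥ w_v times.

Divide the remaining columns of positive demand into classes U_j, according as 2^j ≤ w_v < 2^{j+1}. There are O(log 2d + λ₂(f)) nonempty classes, and f(U_j) ≤ f/2^j. Cover U_j by Theorem 4.1, and take each chosen row 2^{j+1} times. This meets the demands in U_j at a cost of at most 2cΓ(f)f. Summing over the classes proves the theorem. ∎

## 5. COMBINATORIAL EXAMPLES

We first weaken (1.3). Let m(U) be the largest number of members of U in one row. Fulkerson's max-max inequality for A and B, with both weight vectors equal to the incidence vector of U, reads |U| ≤ m(U)ν(U). Its approximate form is

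$$|U|\le\beta\,m(U)\,\nu(U)\quad\text{for every set }U\text{ of columns}. \tag{5.1}$$

This follows from (1.3), since |U| ≤ m(U)f(U).

**THEOREM 5.1.** *For each β and d there is a constant C with the following property. If A has dimension at most d and satisfies (5.1), then for every set U of columns,*

$$\tau(U)\le C\,\nu(U)\,\bigl(\log\log(\nu(U)+16)\bigr)^{12}.$$

*Proof.* Assume U is nonempty, and delete the columns outside it. Put

$$F=f(U),\qquad \Delta=\max\{2,F\},\qquad L=2d\log(2d\Delta),\qquad J=1+\lfloor\log_2 21L\rfloor.$$

We claim that (1.3) holds with β′ = 168Jβ in place of β.

Let V ⊆ U be nonempty. If Lf(V) < 16, the claim for V is immediate. Otherwise apply Lemma 2.1 to an optimal fractional packing on V. It gives an integ vector R°, supported on V, with row sums at most 21L and total at least Lf(V)/4.

For some j < J, the columns with 2^j ≤ R°_v < 2^{j+1} carry at least a fraction 1/J of this total. They form a set V_j with

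$$|V_j|\ge\frac{Lf(V)}{4J\,2^{j+1}},\qquad m(V_j)\le\frac{21L}{2^j}.$$

By (5.1), ν(V) ≥ f(V)/(168Jβ), as claimed.

For fixed β and d we have β′ = O(λ₂(F)). Apply Theorem 4.1 with β′, take k = 2 in (4.1), and use F ≤ β′ν(U). This gives

$$\tau(U)=O\bigl(\beta'^{\,9}\lambda_2(F)^3\,\nu(U)\bigr)=O\bigl(\lambda_2(F)^{12}\,\nu(U)\bigr).$$

Finally, F ≤ β′ν(U) implies F = O(ν(U)²), and the theorem follows. ∎

**Example 1. (Nearly perfect graphs.)** Let A be the incidence matrix of the maximal independent sets of a graph G. Its packings are the cliques. For the subgraph H induced by U, the numbers m(U), ν(U) and τ(U) are the independence number α(H), the clique number ω(H), and the chromatic number χ(H). Lovász [14] proved that χ(G) = ω(G) if |V(H)| ≤ α(H)ω(H) for every induced subgraph H.

Suppose that G has no induced matching with r edges, and no induced subgraph consisting of an r-clique with one pendant edge at each vertex. We check that the dimension of A is then bounded in terms of r.

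Let v₁, …, v_k be shattered. These vertices are independent. For each i, some maximal independent set contains all of them except v_i. It therefore contains a vertex u_i adjacent to v_i and to no other v_j. The u_i include neither r independent vertices nor an r-clique, so k is less than the Ramsey number R(r,r). The transpose is bounded as well, since 2^j shattered rows yield j shattered columns.

Theorem 5.1 now gives the following.

*If G has neither of these two induced subgraphs, and |V(H)| ≤ βα(H)ω(H) for every induced subgraph H, then*

$$\chi(G)\le C(\beta,r)\,\omega(G)\,\bigl(\log\log(\omega(G)+16)\bigr)^{12}.$$

If G also has bounded imperfection ratio, Theorem 4.1 reduces the exponent to 1+o(1).

**Example 2. (Piercing.)** Let the columns be a finite family of sets, and let the rows be the distinct incidence patterns of points in the ambient space. Then τ is the piercing number, and ν is the largest number of disjoint members. Condition (1.3) says that the usual linear relaxation for disjoint subfamilies has bounded integrality gap.

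For families of bounded dimension, Theorem 4.1 turns any such bound into τ ≤ ν(log log ν)^{1+o(1)}, without further geometric information. For axis-parallel rectangles in the plane, a bounded packing gap and a linear piercing bound were both obtained recently [19].

**Example 3. (Necessity of the hypotheses.)** Let A be as in Example 1, with G the Kneser graph on the k-subsets of a set of size 2k+r, where 0 < r < k. This graph has no triangle, and its fractional chromatic number is at most 2+r/k.

A nonempty set U of vertices has either f(U) = ν(U) = 1 or ν(U) = 2. Hence (1.3) holds with β = 1+r/(2k). But χ(G) = r+2 by [15]. Taking r large and k much larger shows that the bound on dimension cannot be omitted for any β > 1.

Condition (1.3) cannot be omitted either. Komlós, Pach and Woeginger [11] constructed matrices of bounded dimension for which τ is of order f log f.

These examples do not decide whether the factor Γ in Theorem 4.1 can be replaced by a constant depending only on β and d. For β = 1 it can, by [5, 13]. For β > 1 we leave the question open.
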